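# Stages Versus Queries in Attribute-Efficient Learning of Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic exact learning of monotone Boolean functions of $n$ variables, at most $r$ of them relevant, by membership queries asked in $k\le r$ stages. The learner knows $r$ and has unlimited computing power. Its cost is the factor in front of $\log n$ as $n\to\infty$. We first allow free confirmatory queries between the stages, that is, boundedly many queries that are constant outside a bounded set of variables. The cost is then $\Omega(k4^{r/(k+1)})$ and $\tilde O(k4^{r/k})$, where the tilde hides a factor polynomial in $r/k$ and $\log r$. Without confirmatory queries we prove the upper bound $\tilde O(k(16/3)^{r/(k-1)})$ for $k\ge2$, and the lower bound $\Omega(4.32^{r/(k+14)})$. Thus, as $k$ grows, the base of the tradeoff is exactly 4 in the first model and strictly larger in the second, where its exact value remains open. In the second model, two stages still cost $\Omega(2^r/\sqrt r)$.

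**Keywords:** membership queries, relevant variables, monotone Boolean functions, parallel learning, Shapley value, adversary arguments

## 1. Introduction

A monotone function with $r$ relevant variables out of $n$ can be learned by $O(2^r+r\log n)$ membership queries in $O(r)$ stages, whereas a single stage requires $\Omega(2^r\log n)$ queries. Damaschke (2000) proved both facts and asked how the factor in front of $\log n$ behaves between these extremes. That question is our subject.

### 1.1. The learning model

Let $Mon(n,r)$ be the class of monotone Boolean functions of $n$ variables with at most $r$ relevant variables (RVs). The learner knows $n$ and $r$ and must identify an unknown $f\in Mon(n,r)$. In each *stage* it submits a set of assignments, chosen from the answers of earlier stages, and receives their function values. All learners are deterministic.

Let $Q(n,r,k)$ be the optimal worst-case total number of queries in $k$ stages, and put
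$$c(r,k)=\limsup_{n\to\infty}\frac{Q(n,r,k)}{\log n}.$$

In group testing it is customary to distinguish large pooled experiments from direct tests of a few suspects. We also study the corresponding variant of our problem. A *confirmatory query of order $s$* is an assignment that gives a common background value to all but at most $s$ variables. In the variant, the learner may ask up to $s$ such queries at any time, and they count neither as queries nor as stages. The number $s$ may depend on $r$ and $k$, but not on $n$. Let $c^*(r,k)$ be the infimum over $s$ of the resulting factor. Clearly $c^*(r,k)\le c(r,k)$.

### 1.2. Our results

Throughout, $r\ge2$ and $1\le k\le r$. We write
$$t=r/k,\qquad \Lambda=t^{14}\log^8 r .$$
All hidden constants are absolute.

With confirmatory queries, Theorems 3.1 and 3.3 give
$$\Omega\big(k\,4^{r/(k+1)}\big)\;\le\;c^*(r,k)\;\le\;O\big(\Lambda k\,4^{r/k}\big).$$
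The factor $\Lambda$ is polylogarithmic in $c^*(r,k)$. Apart from it, the bounds differ by a single stage, and for $k\ge\sqrt r$ they agree.

Without confirmatory queries, Theorems 4.2 and 4.5 give, for $k\ge2$,
$$\Omega\big(t^{-O(1)}\beta^{r/(k+14)}\big)\;\le\;c(r,k)\;\le\;O\big(\Lambda k\,(16/3)^{r/(k-1)}\big),$$
where $\beta=(6075/4)^{1/5}>4.32$. So base 4 is not attainable in the original model. We also show $c(r,2)=\Omega(2^r/\sqrt r)$. Since $c(r,1)=O(r2^r)$, a second stage saves at most a polynomial factor.

These bounds can be read as bounds on the number of stages. Suppose the cost may be $r2^u$, where $u=o(r)$ and $u/\log\log r\to\infty$.

- With confirmatory queries, $(2+o(1))\,r/u$ stages are necessary and sufficient.
- Without them, $2.42\,r/u$ stages suffice for large $r$. If moreover $u/\log r\to\infty$, then $2.11\,r/u$ stages do not.

The upper bounds rest on one principle: a stage either reveals many RVs or greatly reduces the weight of the assignments whose values are still uncertain. In the lower bounds, the adversary uses the same variables to defeat more than one stage.

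We do not determine the base in the original model. For constant $k$, the upper and lower bounds displayed above are still exponentially far apart. Our strategies come from the probabilistic method, and we make no claim about their running time.

### 1.3. Related work

The closest work is Damaschke (2000), whose splitting procedure we use in Lemma 2.2, and its sequel (Damaschke, 2003). The sequel shows by an adversary argument that a deterministic strategy with the optimal order of queries needs $\Omega(r)$ stages. It also shows that randomized strategies can do with a logarithmic number of stages.

Bshouty and Costa (2018) learn arbitrary functions with $r$ RVs in two randomized stages, using $O(r\log n+r2^r\log(1/\delta))$ queries for error probability $\delta\le1/r$. Hence the tradeoff studied here disappears if a fixed error probability is tolerated. For deterministic learning of arbitrary functions with $r$ RVs, the cost lies between $\Omega(2^r)$ and $O(r2^r)$ for any number of stages (Damaschke, 2000). Group testing with a confirmatory stage was studied by Knill (1995).

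We borrow several standard ideas:

- the integral formula for the Shapley value (Owen, 1972);
- selecting a hypothesis from a small class by sampling (Blumer et al., 1987);
- fixing random choices by a union bound (Adleman, 1978);
- hashing variables into buckets, as in the randomized strategies above;
- finding equal columns in a short array, as in the lower bound of Kleitman and Spencer (1973).

### 1.4. Some terminology

Let $V$ be the set of variables; $\log$ has base 2. For an assignment $z$ on $S\subseteq V$, the function $f_z=f(z,\cdot)$ is defined on $V\setminus S$. The symbols 0 and 1 also denote constant assignments, and $|y|$ is the number of ones in $y$.

We call $z$ *live* if $f_z$ is not constant. By monotonicity, this holds exactly when $f(z,0)=0$ and $f(z,1)=1$. Restrictions of live assignments are live.

Following Damaschke, a set $A$ of variables is *interesting* if we know an assignment $z$ on $V\setminus A$ with $f(z,0)=0$ and $f(z,1)=1$. Such a set contains an RV.

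Under the distribution $\mu_p$, variables independently take value 1 with probability $p$. For monotone $g$, let $I_p(g,v)$ be the $\mu_p$-probability that changing $v$ changes $g$. With $G(p)=\mu_p(g=1)$, the Margulis–Russo formula and the Poincaré inequality (see O'Donnell, 2014, Chapter 8) state that
$$G'(p)=\sum_v I_p(g,v),\qquad p(1-p)\,G'(p)\ge G(p)(1-G(p)).\tag{1}$$

## 2. Finding influential variables

Both upper bounds use the subroutine developed in this section.

### 2.1. Two lemmas

Fix $S\subseteq V$ and a probability distribution $\nu$ on $\{0,1\}^S$. For monotone $F$ and $v\notin S$, define
$$\sigma_F(v)=\mathbb E_{z\sim\nu}\int_0^1 I_p(F_z,v)\,dp .$$
This is an averaged Shapley value. Draw $z$ from $\nu$ and switch the other variables from 0 to 1 in uniformly random order. Then $\sigma_F(v)$ is the probability that $F$ changes when $v$ is switched.

For a set $T\subseteq V\setminus S$ of $N\ge1$ variables, define $F^T$ on $S\cup T$ by
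$$F^T(z,y)=1\iff \mu_{|y|/N}\big(F(z,y,\cdot)=1\big)\ge\tfrac12 .$$
This function is monotone. It satisfies $F^T(z,0)=F(z,0)$ and $F^T(z,1)=F(z,1)$.

**Lemma 2.1.** *For every $p\in[0,1]$,*
$$(\nu\times\mu_p)(F\ne F^T)\le 14N\sum_{v\notin S\cup T}\sigma_F(v).$$

**Proof:** Fix $z,y$. Put $w(s)=\mu_s(y)$ and $G(s)=\mu_s(F(z,y,\cdot)=1)$. Let $D(s)$ be the $\mu_s$-probability that $F(z,y,\cdot)$ differs from $F^T(z,y)$, so $D$ is $G$ or $1-G$. By (1), the sum in the lemma equals $\mathbb E_z\sum_y\int_0^1 wG'$. It suffices to show
$$w(p)D(p)\le14N\int_0^1 w(s)G'(s)\,ds.$$

Suppose $D(p)>3/4$. The function $w$ is unimodal with maximum at $p_0=|y|/N$, and $D(p_0)\le1/2$. Hence the interval between $p$ and $p_0$ contributes at least $w(p)/4$ to the integral.

Suppose $D(p)\le3/4$. If $p\in\{0,1\}$ then $D(p)=0$, so let $0<p<1$. Substitute $u=\ln(s/(1-s))$. Then $|d\ln w/du|\le N$, and (1) gives $|dD/du|\ge D(1-D)$.

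Starting at $s=p$, move $u$ by $1/N$ in the direction in which $D$ decreases. On this interval $w\ge w(p)/e$ and $|dD/du|\ge D/4$. So $D$ drops by at least $D(p)(1-e^{-1/(4N)})\ge D(p)/(5N)$. Since $5e<14$, the assertion follows. □

The proof of Theorem 4.1 in Damaschke (2000) contains the following *splitting procedure*. Given an interesting set $A$ of a monotone function, two stages with $O(\log n)$ queries yield either an RV in $A$ or two disjoint interesting subsets of $A$.

**Lemma 2.2.** *Given $m$ disjoint interesting sets, we can identify some number $\ell>m/2$ of RVs in them, using at most $16\ell/m$ stages and $O(\ell\log n)$ queries.*

**Proof:** Call the given sets active. Apply the splitting procedure to all active sets simultaneously. A set in which an RV is identified becomes inactive, and any other set is replaced by its two subsets. Repeat until fewer than $m/2$ sets are active. This happens eventually, since disjoint interesting sets contain distinct RVs.

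The resulting binary forest has at least $m$ leaves, fewer than $m/2$ of them active. Thus $\ell>m/2$, and the forest has fewer than $4\ell$ nodes. Every repetition takes two stages and processes at least $m/2$ nodes. □

### 2.2. Steps

A *step* receives a set $S$ and a distribution $\nu$ on $\{0,1\}^S$. It asks queries and returns a nonempty set $T\subseteq V\setminus S$ and a monotone function $h$ on $S\cup T$ such that
$$h(z,0)=f(z,0),\qquad h(z,1)=f(z,1)\qquad\text{for all }z\in\{0,1\}^S.\tag{2}$$
The next step receives the set $S\cup T$. Given an accuracy $\varepsilon$, we call a step *good* if it takes a single stage and
$$(\nu\times\mu_p)(h\ne f)\le\varepsilon\qquad\text{for }p=\tfrac14,\tfrac12,\tfrac34.\tag{3}$$

**Proposition 2.3.** *Let $K\ge1$, $m\ge2$ and $0<\varepsilon<1$. Fix any rule that chooses the distribution for each step from the information obtained so far. For sufficiently large $n$, we can perform $K$ steps deterministically, starting from $S=\emptyset$, so that the following holds for every $f\in Mon(n,r)$.*

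1. *The steps that are not good take at most $C_0(r/m)\log r$ stages altogether, where $C_0\ge1$ is an absolute constant.*
2. *The final set has at most $r+K+r/m$ variables.*
3. *The number of queries is $O\big((Km^7\varepsilon^{-1}\log r+r)\log n\big)$.*

**Proof:** We describe a randomized step and remove the randomness afterwards. Each step will add at most $m+1$ irrelevant variables, so $|S|$ is bounded independently of $n$. Put $\gamma=\varepsilon/(3000m^3)$.

*The first stage.* Consider the following random assignment. With probability $1/4$ each, let $p$ be $1/4$, $1/2$, $3/4$, or uniform in $[0,1]$. Then draw from $\nu\times\mu_p$. Let $d(F)$ be the probability that $F$ and $f$ differ on this assignment.

Query $M=\lceil15m^2\gamma^{-1}\ln n\rceil$ independent assignments of this kind, together with all $(z,0)$ and $(z,1)$.

Let $\mathcal H$ consist of the monotone functions that depend on $S$ and at most $m$ further variables and agree with $f$ on all $(z,0)$ and $(z,1)$. For large $n$ we have $|\mathcal H|\le n^{m+1}$. Say that $F\in\mathcal H$ *fits* if it errs on at most $2\gamma M$ sample points. Call the sample *representative* if every $F\in\mathcal H$ with $d(F)\le\gamma$ fits and none with $d(F)>4\gamma$ does. By Chernoff bounds, the sample is not representative with probability at most $n^{m+1}e^{-\gamma M/3}\le n^{-3m^2}$.

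*Case 1: some $F$ fits.* Let $T$ consist of all $v$ with $\sigma_F(v)>96m\gamma$ and one arbitrary further variable. Return $T$ and $h=F^T$, which satisfies (2).

Assume the sample is representative, so that $d(F)\le4\gamma$. If $v$ is irrelevant for $f$, then
$$\mu_p(F_z\ne f_z)\ge p(1-p)I_p(F_z,v).$$
Here $I_p(F_z,v)$ is a sum of terms $p^a(1-p)^b$ with $a+b=m-1$. Multiplication by $p(1-p)$ changes the integral of such a term by the factor
$$\frac{(a+1)(b+1)}{(m+1)(m+2)}\ge\frac1{6m}.$$
Therefore $\sigma_F(v)\le24m\,d(F)\le96m\gamma$, and $T$ contains at most one irrelevant variable. By Lemma 2.1, each error in (3) is at most $16\gamma+14(m+1)\cdot96m^2\gamma\le\varepsilon$. So the step is good.

*Case 2: no $F$ fits.* We run $\lceil3m^2\log n\rceil$ independent *trials* in parallel. A trial distributes $V\setminus S$ randomly into $4r^2$ buckets. It then performs $\lceil56m^2/\gamma\rceil$ independent searches in parallel. A search draws $z\sim\nu$ and a random order in which the buckets are switched on. If $z$ is live, binary search finds the bucket at which $f_z$ changes, and this bucket is interesting. All of this takes $O(\log r)$ stages and $O(m^4\gamma^{-1}\log r\log n)$ queries.

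A trial *succeeds* if it finds $m$ distinct buckets. If some trial succeeds, apply Lemma 2.2 to these buckets and let $T$ be the set of identified RVs. Otherwise let $T$ consist of one arbitrary new variable. In either event put $h(z,y)=f(z,1)$ for $y=1$, and $h(z,y)=f(z,0)$ for all other $y$.

Assume again that the sample is representative. For every set $U\subseteq V\setminus S$ of $m$ variables we have $f^U\in\mathcal H$, hence $d(f^U)>\gamma$. Lemma 2.1 yields
$$\sum_{v\notin S\cup U}\sigma_f(v)>\frac{\gamma}{14m}.$$
With probability at least $7/8$, a trial puts the RVs into distinct buckets. Each search then finds the bucket of an RV $v$ with probability $\sigma_f(v)$. The expected number of searches needed to find $m$ distinct buckets is thus at most $14m^2/\gamma$. By Markov's inequality, a trial succeeds with probability at least $(7/8)(3/4)>1/2$. So with probability at least $1-n^{-3m^2}$ some trial succeeds.

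*Removing the randomness.* Call a step *unlucky* if its sample is not representative, or if it is in Case 2 and no trial succeeds. For fixed $f$ and any history, this has probability at most $n^{-2m^2}$. Hence the probability of $r/m^2$ or more unlucky steps is at most $2^Kn^{-2r}$. Since $|Mon(n,r)|\le n^r2^{2^r}$, for large $n$ we can fix the random choices so that every $f$ has fewer than $r/m^2$ unlucky steps.

At most $2r/m$ steps invoke Lemma 2.2, and these calls take at most $16r/m$ stages and $O(r\log n)$ queries in total. Every step that is not good is either one of these or unlucky, which proves assertion 1. An unlucky step adds at most $m+1$ irrelevant variables, and any other step adds at most one, which proves assertion 2. Summing the queries gives assertion 3. □

We will always take
$$m=\lceil20C_0t^2\log r\rceil,\qquad E=\lfloor k/(20t)\rfloor,\qquad K=k-E.\tag{4}$$
Then at most $E$ steps are not good, and the $K$ steps take at most $k$ stages. They ask $O(\Lambda k\varepsilon^{-1}\log n)$ queries, and the final set has at most $r+2k$ variables.

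## 3. Learning with confirmatory queries

### 3.1. The upper bound

**Theorem 3.1.** $c^*(r,k)=O(\Lambda k\,4^{r/k})$.

**Proof:** Use (4) with $\varepsilon=2^{-2t-4}$. Before each step, and after the last one, ask $(z,0)$ and $(z,1)$ for all $z\in\{0,1\}^S$. These are confirmatory queries, and they determine the set $L$ of live assignments on $S$. If $L=\emptyset$, then $f$ is known. Otherwise perform the next step with $\nu$ uniform on $L$.

Let $\eta(S)$ be the distance, under the uniform distribution, from $f$ to the nearest function of the variables in $S$. It does not increase when $S$ grows. Since $f$ has at most $r$ RVs, it is either 0 or at least $2^{-r}$. We claim that a good step satisfies
$$\eta(S\cup T)\le2\varepsilon\,2^{|T|}\,\eta(S).\tag{5}$$

This is trivial if $2\varepsilon2^{|T|}\ge1$, so assume otherwise. Let $\lambda=|L|/2^{|S|}$. For $z\in L$, the function $h_z$ is nonconstant by (2), so it takes each value with probability at least $2^{-|T|}$. Now (3) gives
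$$\eta(S)\ge\lambda(2^{-|T|}-\varepsilon)\ge\lambda2^{-|T|-1}.$$
For $z\notin L$ we have $h_z=f_z$. Hence (3) also gives $\eta(S\cup T)\le\lambda\varepsilon$, and (5) follows.

If all $K$ steps are performed, the number $g$ of good steps is at least $k-2E\ge k(1-1/(10t))$. Thus $(2t+3)g>2r+2k$. The final set satisfies $\eta(S)\le(2\varepsilon)^g2^{r+2k}<2^{-r}$, so no assignment on it is live. □

### 3.2. The lower bound

Call a set $X$ of queries *small* if $|X|\le\frac12\log n$. Two variables are *twins on $X$* if every query in $X$ gives them equal values. A variable is *popular on $X$* if its class of twins has at least $n^{1/4}$ members. A small set defines at most $\sqrt n$ classes, which gives:

**Fact 3.2.** *If $X$ is small, all but at most $n^{3/4}$ variables are popular on $X$.*

A variable is *fresh* if the adversary has not used it and it has had the background value in all confirmatory queries so far. In our arguments the number of other variables is bounded independently of $n$. So a bounded number of independent uniform variables are fresh and distinct with probability $1-o(1)$. Also, for large $n$ a popular variable has as many fresh twins as we need.

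**Theorem 3.3.** $c^*(r,k)=\Omega(k\,4^{r/(k+1)})$.

**Proof:** Consider a learner with at most $c\log n$ queries, where $c$ and $s$ are fixed and $n$ is large. Append an empty stage $k+1$ at the very end.

The adversary builds disjoint nonempty blocks $B_1,\dots,B_{k+2}$ of fresh variables. It chooses $B_i$ after seeing the queries of stage $i$. The block $B_{k+2}$ is a single variable, chosen last.

Let $b_i=i\bmod2$. An assignment *passes* $B_i$ if it equals $b_i$ throughout $B_i$. For $j\in\{0,1\}$, let $f_j(x)=1-b_i$ if $B_i$ is the first block that $x$ does not pass, and let $f_j(x)=j$ if $x$ passes all blocks. The functions $f_0,f_1$ are distinct. They are monotone, being nested conjunctions and disjunctions. We give answers consistent with both.

- A query that does not pass all blocks chosen so far gets its prescribed value.
- A confirmatory query that passes these blocks gets its background value. This is correct because all variables in later blocks have that value.
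- A query of stage $i$ that passes $B_1,\dots,B_i$ gets the answer $b_i$. Let $X_i$ be the set of these queries. Their answers are correct provided that none of them passes $B_{i+1}$.

Let $q_i$ be the size of stage $i$, with $q_0=0$ and $X_0=\emptyset$, and put
$$N_i=\Big\lceil\tfrac12\log\big(1+16q_i/\log n\big)\Big\rceil.$$
We maintain the following invariant, which is trivial for $i=0$.

*Invariant.* If $W$ consists of $N_i$ independent uniform variables, then with probability at least $1/2$ there are at least $n^{1/4}$ variables $u$ such that no query in $X_i$ equals $b_{i+1}$ throughout $W\cup\{u\}$.

Suppose stage $i+1$ has been submitted. Draw, independently and uniformly, a sequence $W$ of $\max(N_i,N_{i+1})$ variables, a variable $v$, and a sequence $W'$ of $N_{i+1}$ variables. Let $Y$ be the set of queries of this stage that equal $b_{i+1}$ on $W$ and $b_{i+2}$ on $W'$.

A query with a fraction $p$ of ones belongs to $Y$ with probability at most $(p(1-p))^{N_{i+1}}\le4^{-N_{i+1}}$. Hence $\mathbb E|Y|\le(\log n)/16$. Since $v$ is independent of $Y$, Markov's inequality and Fact 3.2 show that $v$ is popular on $Y$ with probability at least $7/8-o(1)$.

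Consequently, with probability at least $3/4-o(1)$ the pair $(W,v)$ has the following property: $v$ is popular on $Y$ for at least half of the choices of $W'$. We can therefore fix fresh $W,v$ that have this property and for which the invariant supplies a fresh $u$. Put $B_{i+1}=W\cup\{v,u\}$. No query in $X_i$ passes this block.

To restore the invariant, consider any $W'$ for which $v$ is popular on $Y$, and any twin $u'$ of $v$ on $Y$. A query in $X_{i+1}$ that equals $b_{i+2}$ on $W'$ lies in $Y$. It gives $v$, and hence $u'$, the value $b_{i+1}\ne b_{i+2}$. This is what the invariant requires.

Finally, $|B_i|\le3+\frac12\log(1+16(q_{i-1}+q_i)/\log n)$ for $i\le k+1$. By concavity, the blocks contain at most
$$(k+1)\Big(4+\tfrac12\log\big(1+\tfrac{32c}{k+1}\big)\Big)$$
variables. For a correct learner this number must exceed $r$, so
$$k+1+32c>(k+1)\,4^{r/(k+1)-4}.$$
Counting the $\binom nr$ disjunctions gives $c\ge r-o(1)$. Thus the left side is $O(c)$, and the theorem follows. □

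## 4. Learning without confirmatory queries

Giving the confirmatory queries of Theorem 3.1 stages of their own would yield base 16. To do better we perform a step in almost every stage. The difficulty is that we then learn which assignments are live one step too late.

### 4.1. The upper bound

For a function $g$ and a bit $b$, define
$$a(g,b)=\begin{cases}\mu_{3/4}(g=1)&\text{if }b=0,\\ \mu_{1/4}(g=0)&\text{if }b=1.\end{cases}$$
If $g$ is monotone and nonconstant on $N$ variables, then $a(g,b)\ge(3/4)^N$. The constant $16/3$ comes from the next lemma.

**Lemma 4.1.** *Let $g$ be monotone and nonconstant on a set $T$ of $N$ variables, and let $b\in\{0,1\}$. There are positive functions $\kappa,\xi$ on $\{0,1\}^T$ with $\sum_y\kappa(y)\le1$ such that:*

1. *$a(g,b)\,\kappa(y)\,\xi(y)\ge\frac14(3/16)^N$ for every $y$.*
2. *For every monotone $H$ on a superset of $T$,*
$$\sum_y\xi(y)\,a(H_y,g(y))\le4\max_{p\in\{1/4,\,3/4\}}\mu_p(H\ne g).$$

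**Proof:** Complementing all inputs and outputs if necessary, assume $b=1$. Let $D=g^{-1}(0)$ and $a=\mu_{1/4}(D)$.

The *$\theta$-thinning* of $y$ keeps each 1 of $y$ independently with probability $\theta$ and turns it into 0 otherwise. Let $X$ be the set of $y\notin D$ whose $\frac13$-thinning lies in $D$ with probability at least $1/2$. Let $Y$ be the complement of $D\cup X$. The $\frac13$-thinning of $\mu_{3/4}$ is $\mu_{1/4}$, so $\mu_{3/4}(X)\le2a$. Define:

| | $y\in D$ | $y\in X$ | $y\in Y$ |
|---|---|---|---|
| $4\kappa(y)$ | $\mu_{1/4}(y)/a$ | $\mu_{3/4}(y)/a$ | $2^{-N}$ |
| $\xi(y)$ | $\mu_{3/4}(y)$ | $\mu_{1/4}(y)$ | $2^{-N}$ |

Then $\sum_y4\kappa(y)\le1+2+1$. Assertion 1 follows from $\mu_{1/4}(y)\mu_{3/4}(y)=(3/16)^N$ on $D\cup X$, and from $a\ge(3/4)^N$ on $Y$.

In assertion 2, the sum over $D$ is at most $\mu_{3/4}(H\ne g)$, and the sum over $X$ is at most $\mu_{1/4}(H\ne g)$.

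For the sum over $Y$, draw $y$ uniformly and let $y'$ be its $\frac12$-thinning. Draw an assignment $w$ on the other variables from $\mu_{1/4}$. Then $(y',w)$ has distribution $\mu_{1/4}$. If $y\in Y$, then $g(y')=1$ with probability at least $1/2$, because $g$ is monotone and this holds already for the $\frac13$-thinning. Moreover $H(y,w)=0$ implies $H(y',w)=0$. Hence
$$\mu_{1/4}(H\ne g)\ge\tfrac12\sum_{y\in Y}2^{-N}\mu_{1/4}(H_y=0).$$
Adding the three estimates proves assertion 2. □

**Theorem 4.2.** *For $k\ge2$, $c(r,k)=O\big(\Lambda k\,(16/3)^{r/(k-1)}\big)$.*

**Proof:** Use (4), with $\varepsilon<1/6$ to be chosen. Let step $i$ return $T_i$ and $h_i$. Put $S_i=T_1\cup\dots\cup T_i$ and $h_0=0$. Let $L_i$ be the set of live assignments on $S_i$. By (2), $L_{i-1}$ is known after step $i$. If it is empty, $f$ is known and we stop.

We maintain weight functions $\nu_i$ on $\{0,1\}^{S_i}$ and $P_i$ on $L_i$, each of total weight at most 1. Both $\nu_0$ and $P_0$ give weight 1 to the empty assignment. Step $i$ receives a distribution that is pointwise at least one third of each of
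$$\nu_{i-1},\qquad\nu_{i-2}\times\mu_{1/4},\qquad\nu_{i-2}\times\mu_{3/4}.\tag{6}$$
Here $\mu_p$ is taken on $T_{i-1}$, and the last two measures are omitted for $i=1$.

After step $i$, apply Lemma 4.1 for each $z\in L_{i-1}$, with $g=h_i(z,\cdot)$ and $b=h_{i-1}(z)$. Denote the resulting objects by $a(z),\kappa_z,\xi_z$. If $i\ge2$, define
$$P_{i-1}(z',y)=\frac{\nu_{i-2}(z')\,\xi_{z'}(y)\,a(z',y)}{Z_{i-1}}\qquad\text{for }(z',y)\in L_{i-1},$$
where $z'$ is an assignment on $S_{i-2}$ and $Z_{i-1}$ makes the total weight 1. Then define
$$\nu_i(z,y)=P_{i-1}(z)\,\kappa_z(y)\qquad\text{for }z\in L_{i-1},$$
and $\nu_i=0$ elsewhere. The learner can compute all of this before step $i+1$. All live assignments have positive weights.

Apply assertion 2 of Lemma 4.1 with $H=h_{i+1}(z,\cdot)$ for each $z\in L_{i-1}$. This gives
$$Z_i\le4\sum_{p\in\{1/4,\,3/4\}}(\nu_{i-1}\times\mu_p)(h_{i+1}\ne h_i).$$
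So $Z_i\le8$ always. If steps $i$ and $i+1$ are both good, then by (3) and (6) each of $h_i,h_{i+1}$ differs from $f$ on weight at most $3\varepsilon$ under $\nu_{i-1}\times\mu_p$. In that case $Z_i\le8\cdot6\varepsilon$.

Suppose $L_{K-1}\ne\emptyset$. Take a member of it, and let $z_i=(z_{i-1},y_i)$ be its restriction to $S_i$. For $0\le i\le K-1$ put
$$\Psi_i=\frac{\nu_i(z_i)\,P_i(z_i)}{a(z_i)}.$$
Then $\Psi_0\ge1$ and $\Psi_{K-1}\le(4/3)^{|T_K|}$. The definitions and assertion 1 of Lemma 4.1 give
$$\frac{\Psi_i}{\Psi_{i-1}}=\frac{a(z_{i-1})\,\kappa_{z_{i-1}}(y_i)\,\xi_{z_{i-1}}(y_i)}{Z_i}\ge\frac{(3/16)^{|T_i|}}{4Z_i}.$$
Let $\ell$ be the number of $i\le K-1$ for which steps $i$ and $i+1$ are both good. Multiplying these inequalities, we get
$$(3/16)^{r+2k}\le\prod_{i=1}^{K-1}4Z_i\le32^k(6\varepsilon)^\ell.$$
Now $\ell\ge k-1-3E\ge(k-1)(1-3/(10t))$. Hence $k/\ell\le3$ and $r/\ell\le r/(k-1)+1$, and therefore
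$$6\varepsilon\ge32^{-3}(3/16)^{r/(k-1)+7}.$$
This is false if $\varepsilon$ is a sufficiently small constant multiple of $(3/16)^{r/(k-1)}$. For that choice $L_{K-1}=\emptyset$, and $f$ is learned. □

### 4.2. Base 4 is not attainable

Consider a learner without confirmatory queries that asks at most $c\log n$ queries in every stage, where $c\ge1$ is fixed and $n$ is large. Put $G=\lceil8c\rceil$.

A *position* is a map $\varphi:\{0,1\}^S\to\{0,*,1\}$ that is monotone for the order $0<*<1$ and for which $L=\varphi^{-1}(*)$ is a nonempty antichain. Its *width* is $|L|$. Because $L$ is an antichain, we may replace the stars independently by monotone functions or positions on new variables. The result is again a position, provided a star remains.

A query *meets* $L'\subseteq L$ if its restriction to $S$ lies in $L'$. A position is *clean* if no query so far meets $L$ and all answers agree with $\varphi$. If a position with $|S|\le r$ is clean after the last stage, the learner fails: the stars can be replaced by either constant.

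**Lemma 4.3.** *Let $\varphi$ be a position on $S$, and let $W$ be a set of $N\ge1$ further variables. Suppose that all answers so far agree with the function obtained by replacing each star with the conjunction of $W$. Suppose also that $L$ contains at least $2c$ disjoint sets $L_j$, each of size at least $\ell\ge1$, such that every variable of $W$ is popular on the past queries meeting $L_j$.*

*Then the adversary can answer the next stage and reach a clean position on $|S|+4N+2$ variables, of width at least $\ell\cdot15^N/(4N)$.*

**Proof:** For some $j$, the new queries meeting $L_j$ form a small set. Extend each variable of $W$ to a quadruple, adding three fresh twins on the past queries meeting $L_j$.

Apart from the all-1 assignment, there are $15^N-1$ assignments on these $4N$ variables in which no quadruple is all-0. Their numbers of ones take only $3N$ values. So at least $15^N/(4N)$ of them have the same number $\omega<4N$ of ones.

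Define a position $\psi$ as follows. It is 0 if some quadruple is all-0. Otherwise it is 0, $*$ or 1, according as the number of ones is less than, equal to or greater than $\omega$. On assignments that are constant on each quadruple, $\psi$ equals the conjunction of $W$.

Replace the stars in $L_j$ by $\psi$, and all other stars by the conjunction of $W$. This preserves the past answers, and no past query meets a star.

The new queries that meet a star form a small set. Choose fresh twins $w,w'$ on this set. Replace each star by the position that is 0 for $w=0$, is $*$ for $(w,w')=(1,0)$, and is 1 for $(w,w')=(1,1)$. Now no query meets a star, and we answer the new queries accordingly. □

Below, $N$ is a positive multiple of 3 with $\binom N{N/3}\ge G$.

**Lemma 4.4.** *From a clean position, the adversary can reach another clean position by either of the following moves.*

1. *If the width $|L|$ is at least $G$: answer two stages, add 6 variables, and keep width at least $\lfloor|L|/G\rfloor$.*
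2. *Answer three stages, add $5N+4$ variables, and multiply the width by at least $15^N/(4N)$.*

**Proof:** *Move 1.* Divide $L$ into $G$ parts of size at least $\lfloor|L|/G\rfloor$. For all but at most $2c$ parts, the queries of the next stage that meet the part form a small set. By Fact 3.2, some fresh variable $w$ is popular on all these small sets. Answer the stage with the stars replaced by $w$. Then apply Lemma 4.3 with $W=\{w\}$.

*Move 2.* Let the first stage be submitted. Draw sequences $U,W$ of $N$ variables each and a variable $v$, independently and uniformly. Let $Y$ be the set of queries of this stage that have exactly $N/3$ ones on $U$ and are all-1 on $W$. A query with a fraction $p$ of ones belongs to $Y$ with probability
$$\binom N{N/3}\big(p^2(1-p)\big)^{2N/3}\le\binom N{N/3}\Big(\frac4{27}\Big)^{2N/3}\le\frac1G,$$
where we used $\binom N{N/3}\le(27/4)^{N/3}$. So $Y$ is small with probability at least $3/4$. By Fact 3.2 we can fix fresh $U,v$ such that $v$ is popular on $Y$ for at least half of the choices of $W$.

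We do not fix $W$ yet. Queries not meeting $L$ are answered by $\varphi$. A query meeting $L$ gets the answer 0, the value of $v$, or 1, according as its number of ones on $U$ is less than, equal to or greater than $N/3$.

Let the second stage be submitted. For an assignment $y$ on $U$ with $|y|=N/3$, let $X_y$ be the set of queries of these two stages that equal $y$ on $U$. At most $4c$ of the sets $X_y$ are not small, so at least $2c$ are small. Choose fresh $W$ such that $v$ is popular on $Y$ and every variable of $W$ is popular on every small $X_y$. A random $W$ works with probability at least $1/2-o(1)$. Let $u$ be a fresh twin of $v$ on $Y$.

Replace every star of $\varphi$ by the following position on $U\cup\{v,u\}$. It is 0 for $|y|<N/3$ and 1 for $|y|>N/3$. For $|y|=N/3$, it is 1 if $v=1$, it is $*$ if $(v,u)=(0,1)$, and it is 0 otherwise. Answer the second stage with the new stars replaced by the conjunction of $W$.

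This function also agrees with the answers of the first stage. Indeed, a disagreement would require a query in $Y$ with $(v,u)=(0,1)$, but $u$ and $v$ are twins on $Y$.

Finally apply Lemma 4.3 to the sets $L\times\{y\}\times\{(0,1)\}$ for which $X_y$ is small. All past queries meeting such a set lie in $X_y$, because the initial position was clean. □

**Theorem 4.5.** *With $\beta=(6075/4)^{1/5}$ we have $c(r,k)=\Omega\big(t^{-O(1)}\beta^{r/(k+14)}\big)$. Moreover $c(r,2)=\Omega(2^r/\sqrt r)$.*

**Proof:** Put $\tau=\log G$, $\lambda=\log(27/4)$ and $\theta=3(\log15)/\lambda$. Since $\binom N{N/3}\ge(27/4)^{N/3}/(N+1)$, we can choose $N=3\tau/\lambda+O(\log\tau)$ such that
$$\binom N{N/3}\ge G\qquad\text{and}\qquad\frac{15^N}{4N}\ge G^\theta.$$

Start from a single star on $S=\emptyset$ and make $j$ moves of type 2. The width is then at least $G^{j\theta}$, which allows $\lfloor j\theta\rfloor$ moves of type 1. If the learner stops early, we supply empty stages. In total we answer at least $j\rho-2$ stages, where
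$$\rho=3+2\theta=\frac{15\log\beta}{\lambda}<12.$$
Take $j=\lceil(k+2)/\rho\rceil\le(k+14)/\rho$. Then all $k$ stages are answered. The number of variables used is at most
$$j\Big(\frac{15\tau}\lambda+O(\log\tau)\Big)\le(k+14)\Big(\frac\tau{\log\beta}+O(\log\tau)\Big).$$
For a correct learner this exceeds $r$. Hence $G\,\tau^{O(1)}\ge\beta^{r/(k+14)}$. This proves the first assertion if $\tau\le3t$. If $\tau>3t$, it follows from $G>8^t$.

For the second assertion we may assume $r\ge6$. Start from the position on $r-6$ variables whose stars form the middle layer, with 0 below and 1 above. If its width is at least $G$, one move of type 1 defeats the learner. Therefore $G>\binom{r-6}{\lfloor(r-6)/2\rfloor}=\Omega(2^r/\sqrt r)$. □

It remains open whether $(k/r)\log c(r,k)$ converges as $k\to\infty$ with $k=o(r/\log r)$. In this range all its limit points lie between $\log\beta>2.11$ and $\log(16/3)<2.42$, whereas $(k/r)\log c^*(r,k)$ converges to 2.
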